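# Model selection in Optimal Transport without smoothness or strong convexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Estimators of Optimal Transport (OT) potentials have parameters that must be chosen without seeing the ground truth. The guarantee of Vacher and Vialard for doing so on held-out data loses the ratio between the smoothness and the strong convexity of the candidates. This ratio is infinite for Sinkhorn and semi-discrete potentials.

We remove both assumptions when the source is a known log-concave density, bounded below on a convex body. For any bounded target and any $p$ candidates, we select from $n$ samples a potential whose $L^q$ error, $2<q\le 2d/(d-2)$, is within a constant factor of the best one, plus $O(\sqrt{\log p/n})$. In $L^2$ the same holds with a logarithmic factor. The proof rests on a new property of OT: the potential of a mixture of targets stays close to any function that is close to the potentials of the components.

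For arbitrary candidate maps, the selected squared error is at most of the order of the best one to the power $d/(3d-2)$, plus the same statistical term. In that loss, no rule achieves a constant factor at this rate when $d\ge 11$.

## 1 Introduction

OT represents an unknown distribution $\nu$ by a convex function $f_0$, the Brenier potential, whose gradient $T_0$ sends a reference measure $\mu$ onto $\nu$. The gradient serves as a generative model or as a multivariate quantile function. The potential is itself the reported quantity in matching markets and risk measurement (see González-Sanz et al., 2026). Estimators of $f_0$ depend on a temperature, an architecture or a regularity level. Samples never reveal $f_0$ or $T_0$ at any point, so there is no test error with which to tune these choices.

**The semi-dual criterion.** Vacher and Vialard (2022) select, among convex candidates $f_1,\dots,f_p$, the minimizer $f_{i_0}$ of the empirical version of $J(f)=\int f\,d\mu+\int f^*d\nu$. Write $e_\mu(T)=\int|T-T_0|^2d\mu$. For $M$-smooth and $\gamma$-strongly convex candidates, they prove that $e_\mu(\nabla f_{i_0})\le (M/\gamma)\min_i e_\mu(\nabla f_i)$, up to a term of order $n^{-1/2}$. They leave open whether the two assumptions can be weakened.

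**Related works.** The semi-dual is analyzed over classes of regular potentials by Hütter and Rigollet (2021) and Divol et al. (2022). Cazelles et al. (2026) estimate irregular maps, at rates that deteriorate with the dimension.

Stability for arbitrary targets was developed by Delalande and Mérigot (2023) and Mérigot (2026). For a uniform source, OpenAI (2026) proved that potentials are Lipschitz and maps are $1/3$-Hölder with respect to $W_2$, and that $1/3$ is sharp. Log-concave sources are treated by Letrouit and Manole (2026), Ruan (2026) and Wang and Wang (2026). Combined with the tests used below, these estimates would give the power $1/3$ for maps. For potentials, they would bound the selected error by the best *gradient* error, which can be the square root of the best potential error.

The closest analytic work is that of González-Sanz et al. (2026). They control potentials by duality with the linearized Monge–Ampère equation, and we use the same duality. Their constants depend on the strong convexity and the $C^{3,\alpha}$ norm of $f_0$. The classical second-derivative estimates for this equation require control of the Monge–Ampère determinant (Gutiérrez and Tournier, 2006). We need an estimate free of such assumptions.

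**Our contributions.** The main result, Theorem 3, is an oracle inequality for potentials with a constant factor and a parametric remainder. It assumes no regularity of the candidates or of $f_0$, and the candidates need not be convex. It follows from a stability theorem for mixtures, Theorem 2. The semi-dual does not satisfy such an inequality (Proposition 1). For maps, Theorem 4 goes beyond the power $1/3$, and Proposition 2 limits what any rule can do.

Unlike Vacher and Vialard, we take $\mu$ to be known. Our rule is a statistical construction, and we do not claim that it can be computed efficiently.

**Assumptions and notations.** Throughout, $d\ge3$ and $\Omega\subset\mathbb R^d$ is compact and convex with nonempty interior. The source is a probability measure $\mu=e^{-V}1_\Omega\,dx$, where $V$ is convex and $\sup V-\inf V\le b$. The uniform measure has $b=0$. The target is any element of $\mathcal P(B)$, where $B$ is the closed centered ball of radius $R$. We set
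$$N=d+b+1,\qquad \Lambda=R\operatorname{diam}\Omega .$$
The norm of $L^q(\mu)$ is $\|\cdot\|_q$, the conjugate exponent is $q'$, and $[g]_q=\min_{c\in\mathbb R}\|g-c\|_q$. The Hellinger distance is given by $h^2(\nu,\nu')=\int(\sqrt{d\nu}-\sqrt{d\nu'})^2$. Unless called absolute, constants $c,C$ may depend on $\Omega,b,R$ and the exponents, and on nothing else.

## 2 Brenier formulation of OT

For $\nu\in\mathcal P(B)$ there is a convex $R$-Lipschitz function $f_\nu$ on $\mathbb R^d$ such that $T_\nu=\nabla f_\nu$ pushes $\mu$ onto $\nu$. It is unique on $\Omega$ up to a constant (Brenier, 1991; McCann, 1995). We use the following result only inside approximation arguments.

**Theorem 1** (Caffarelli, 1996; Urbas, 1997). *If $\Omega$ is smooth and uniformly convex, and $\mu,\nu$ have positive $C^\infty$ densities on $\Omega$ and $B$, then $T_\nu$ is a $C^\infty$ diffeomorphism from $\Omega$ onto $B$, boundaries included.*

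**The limits of the semi-dual.** A new criterion is needed even with infinitely many samples.

**Proposition 1.** *Let $\mu$ be uniform on $[0,1]^d$ and let $1/t\in2\pi\mathbb N$. In both examples below, $J(f_2)<J(f_1)$.*

1. *Take $f_0=|x|^2/2$, $f_1=f_0+\frac{t^2}2\cos(x_1/t)$ and $f_2=f_0+tx_1/4$. For $q\ge2$, $[f_1-f_0]_q\le t^2/2$ whereas $[f_2-f_0]_q\ge t/14$.*
2. *Take $f_0=(x_1-\frac12)_+$, $f_1=f_0+t^2x_2$ and $f_2=(x_1-\frac{1+t}2)_+$. Then $e_\mu(\nabla f_1)=t^4$ whereas $e_\mu(\nabla f_2)=t/2$.*

The computations, like all proofs, are in the Appendix. The semi-dual thus loses a square root on potentials, even well-conditioned ones, and a fourth root on irregular maps.

## 3 Potentials selection

The expectation of a held-out average is linear in $\nu$. If such an average favors $f_i$ at every target whose potential is close to $f_i$, it also favors $f_i$ at every mixture of these targets. We therefore need to locate the potential of a mixture.

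**Theorem 2.** *Let $2<q<\infty$ and let $\bar\nu=\sum_j\lambda_j\nu_j$ be a finite mixture of elements of $\mathcal P(B)$. For every $\phi\in L^q(\mu)$,*
$$[f_{\bar\nu}-\phi]_q\le C_qN\Big(\sum_j\lambda_j[f_{\nu_j}-\phi]_q^q\Big)^{1/q}.$$
*The constant $C_q$ depends only on $q$, and $(q-2)C_q$ is bounded on $(2,3]$.*

The factor does not depend on the number of components, their regularity, the radius $R$ or the shape of $\Omega$. No derivative appears on the right-hand side.

The proof linearizes the transport equation at $\bar\nu$. The main step bounds the Taylor remainder by the Bregman divergence of $f_{\bar\nu}$, with constants that hold for all targets. This divergence is then controlled using the fact that the components average to $\bar\nu$.

We also need distant potentials to have distinguishable targets. The next lemma is in the spirit of Delalande and Mérigot (2023) and Mérigot (2026).

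**Lemma 1.** *For $\nu,\nu'\in\mathcal P(B)$ and $h=h(\nu,\nu')$,*
$$[f_\nu-f_{\nu'}]_2\le \pi e\Lambda h,\qquad [f_\nu-f_{\nu'}]_{2d/(d-2)}\le Ch,\qquad \|T_\nu-T_{\nu'}\|_2^2\le Ch .$$

Let $Y_1,\dots,Y_n$ be independent with law $\nu$, and write $f_0=f_\nu$, $T_0=T_\nu$. Fix positive weights $\pi_i$ with $\sum_{i\le p}\pi_i\le1$. For $0<\delta\le1/2$, set
$$\tau_i=\sqrt{\frac{\log(1/(\pi_i\delta))}{n}} .$$
Uniform weights give $\tau_i=\sqrt{\log(p/\delta)/n}$.

**Theorem 3.** *Let $2\le q\le 2d/(d-2)$ and $f_1,\dots,f_p\in L^q(\mu)$. There is a rule $i_0=i_0(Y_1,\dots,Y_n)$ such that, for every $\nu\in\mathcal P(B)$, the following holds with probability at least $1-\delta$. If $q>2$,*
$$[f_{i_0}-f_0]_q\le\min_i\Big\{5C_qN\,[f_i-f_0]_q+C\tau_i\Big\}.\tag{1}$$
*If $q=2$, then with an absolute constant $C$,*
$$[f_{i_0}-f_0]_2\le C\min_i\Big\{N\log(nN)\,[f_i-f_0]_2+\Lambda\tau_i\Big\}.\tag{2}$$

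The rule compares each pair $(i,j)$ through the held-out average of one continuous function $\theta_{ij}$. The semi-dual does the same with $f_i^*-f_j^*$. Our $\theta_{ij}$ instead separates the convex hull of the targets that fit $f_i$ from that of the targets that fit $f_j$.

The remainder cannot be improved in $n$. On the cube, the targets of $(x_1-\frac12)_+$ and $(x_1-\frac12-cn^{-1/2})_+$ cannot be reliably distinguished from $n$ samples. These two potentials differ by order $n^{-1/2}$, both in $[\cdot]_q$ and in $e_\mu$.

The upper limit on $q$ is also necessary. Let $x_0$ be the center of the cube. The targets of $|x-x_0|$ and $\max(|x-x_0|,cn^{-1/d})$ are at total variation distance $O(c^d/n)$. The $[\cdot]_q$ distance between the potentials has order $n^{-1/d-1/q}$, which exceeds $n^{-1/2}$ when $q>2d/(d-2)$.

## 4 Maps selection

The candidates may now be any maps, for instance the outputs of a flow or of an unconstrained network.

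**Theorem 4.** *Let $T_1,\dots,T_p:\Omega\to B$ be measurable, let $2\le r<d$, and set $\beta=rd/(rd+d-r)$. There is a rule such that, for every $\nu\in\mathcal P(B)$, with probability at least $1-\delta$,*
$$e_\mu(T_{i_0})\le C\min_i\Big\{\|T_i-T_0\|_r^{\beta}+\tau_i\Big\}.$$
*For $r=2$, the first term is $e_\mu(T_i)^{d/(3d-2)}$.*

The exponent $\beta$ tends to $1$ as $r\to d$. A constant factor in $e_\mu$ would require $\beta=2$, which the next result excludes.

**Proposition 2.** *Let $d\ge11$, $R=d$, and let $\mu$ be uniform on $[0,1]^d$. Fix $\beta,C>0$. Suppose that for every $n$ and every pair of Brenier maps $T_1,T_2$ with values in $B$, some rule satisfies*
$$e_\mu(T_{i_0})\le C\big(\min_i\|T_i-T_0\|_\infty^\beta+n^{-1/2}\big)$$
*with probability at least $3/4$ for all $\nu\in\mathcal P(B)$. Then $\beta\le (d-2)/(d-6)$.*

When the best candidate is measured in sup norm, the optimal exponent therefore tends to $1$ as $d\to\infty$. For $\min_ie_\mu(T_i)$, the optimal power lies between $d/(3d-2)$ and $(d-2)/(2d-12)$. We have not closed this gap.

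## 5 Sinkhorn potentials and other models

**Temperature.** Extended Sinkhorn potentials $\hat f_\varepsilon$ are Log-Sum-Exp functions. Vacher and Vialard (2022) show that $J(\hat f_\varepsilon)$ is almost surely infinite when $\nu$ has a continuous density. They add $\eta|x|^2/2$, which makes their factor of order $1/(\varepsilon\eta)$.

Conditionally on the training set, Theorems 3 and 4 apply to the unmodified potentials and their gradients. The constants are the same for every grid of temperatures, including $\varepsilon=0$, and every number of iterations.

**Smoothness parameters.** Let $2<q\le2d/(d-2)$. Let $\mathcal F_1,\dots,\mathcal F_K$ be classes of functions, where $\mathcal F_k$ has an $\eta_k$-net of size $P_k$ for $[\cdot]_q$. Give weight $1/(KP_k)$ to each point of the $k$-th net. By (1), the selected function satisfies, with probability at least $1-\delta$,
$$[\hat f-f_0]_q\le C\min_k\Big\{\inf_{f\in\mathcal F_k}[f-f_0]_q+\eta_k+\sqrt{\log(KP_k/\delta)/n}\Big\}.$$
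This is the usual form of an adaptive bound in supervised regression, although no value of $f_0$ is observed.

**Gaussian source.** The Gaussian reference is covered by truncation.

**Proposition 3.** *Let $\mu$ be the standard Gaussian on $\mathbb R^d$ and let the candidates be $R$-Lipschitz. Some rule satisfies (2) with probability at least $1-2\delta$, with $N=d+\log(n/\delta)$ and $\Lambda=R\sqrt N$.*

## 6 Conclusion

For a known log-concave source, Brenier potentials can be validated on held-out data at the parametric rate, with no smoothness or strong convexity. A factor depending only on the source and on $q$ replaces the condition number. For maps a loss in the exponent is unavoidable in high dimension. The exact exponent, the need for the logarithm in (2), unknown sources and efficient implementations remain open.

## Appendix: Additional proofs

### Reduction to smooth data

Suppose that densities $\mu_k$ on $\Omega$ converge to $\mu$ in total variation, and that $\nu_k\to\nu$ weakly in $\mathcal P(B)$. Normalize the corresponding potentials at one point. By Arzelà–Ascoli they have locally uniformly convergent subsequences. By convexity the gradients then converge almost everywhere, so the gradient of any limit pushes $\mu$ onto $\nu$. By uniqueness, the potentials converge to $f_\nu$ uniformly on $\Omega$, and the maps converge in $L^2(\mu)$. In particular, $f_\nu$ and $T_\nu$ depend continuously on $\nu$.

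Exhaust the interior of $\Omega$ by smooth uniformly convex bodies and mollify $V$. This preserves convexity and the bound $b$. The bodies may be taken to contain a common ball, so their Sobolev and trace constants are uniformly bounded.

Apply to the targets the Markov kernel that sends $y$ to the Gaussian $\mathcal N(y,I/k)$ conditioned on $B$. It produces smooth positive densities, commutes with mixtures and does not increase $h$. The smoothed targets converge weakly as $k\to\infty$. It therefore suffices to prove Lemma 1 and inequality (4) below in the setting of Theorem 1.

In that setting, fix a target and write $f$ for its potential, $T=\nabla f$ and $H=\nabla^2f$. Let $\varphi=f^*$ on $B$, so that $\nabla\varphi=T^{-1}$. For functions $U,W$ on $\Omega$, define
$$w_U=H^{-1}\nabla U,\qquad LU=\operatorname{div}w_U-\nabla V\cdot w_U,\qquad \mathcal E(U,W)=\int w_U\cdot\nabla W\,d\mu,$$
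and $\mathcal E(U)=\mathcal E(U,U)$. If $u=U\circ T^{-1}$, then $w_U=\nabla u\circ T$.

The equation $LU=F$ always includes the condition $w_U\cdot\mathbf n=0$ on $\partial\Omega$, where $\mathbf n$ is the outer normal. For bounded $F$ with $\int F\,d\mu=0$, it has a solution, unique up to a constant. This solution lies in $W^{2,r}(\Omega)$ for all $r<\infty$, and is smooth if $F$ is (Agmon et al., 1959). It satisfies
$$\mathcal E(U,W)=-\int FW\,d\mu\quad\text{for all Lipschitz }W.\tag{3}$$

### A uniform estimate for the linearized equation

For $y=T(x)$ and $y'=T(x')$, set
$$D(x,x')=\varphi(y')-\varphi(y)-x\cdot(y'-y)=f(x)-f(x')+y'\cdot(x'-x),$$
$$\operatorname{Rem}_U(x,x')=U(x')-U(x)-w_U(x)\cdot(y'-y).$$
These are the Taylor remainders of $\varphi$ and $u$. We have $D>0$ unless $x=x'$. Let $\psi(t)=\min(t^2,|t|)$.

**Lemma 2.** *Let $F$ be smooth with mean zero and let $LU=F$. There is a Borel set $G$ such that $\mu(G^c)\le14\int\psi(F)\,d\mu$ and $\operatorname{Rem}_U\ge-D$ on $G\times G$.*

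Step 1 adapts the Alexandrov–Bakelman–Pucci argument in Cabré's (2008) proof of the isoperimetric inequality. Hessian bounds in measure for equations with rough coefficients go back to Lin (1986). Step 2 is a partial balayage (Gustafsson and Sakai, 1994).

*Proof.* **Step 1.** Assume that $F$ is merely bounded with mean zero, and that $F\le1$. Write $w=w_U$. Let $\Gamma$ be the set of interior points $x$ such that $\operatorname{Rem}_U(x,\cdot)\ge-D(x,\cdot)$ on $\Omega$. Equivalently, $\varphi+u$ lies above its tangent plane at $T(x)$. We show that $\mu(\Gamma^c)\le4\int\psi(F)\,d\mu$.

Fix $z$ in the interior of $\Omega$, and let $y=T(x)$ minimize $\varphi(y)+u(y)-z\cdot y$ over $B$. Suppose that $y\in\partial B$. Then $x\in\partial\Omega$ and $x+w(x)-z=-\lambda y$ for some $\lambda\ge0$. Since $|T|^2$ is maximal at $x$, the vector $H(x)y$ is a positive multiple of $\mathbf n$, and hence $y\cdot\mathbf n>0$. The boundary condition gives $(x-z)\cdot\mathbf n\le0$, which is impossible for an interior point $z$.

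Thus $y$ is interior, $x\in\Gamma$ and $z=x+w(x)$. So $\mathrm{id}+w$ maps a subset of $\Gamma$ onto the interior of $\Omega$.

Almost everywhere on $\Gamma$, the Jacobian matrix $I+\nabla w=\nabla^2(\varphi+u)\,H$ has nonnegative eigenvalues. Since $t\le e^{t-1}$,
$$0\le\det(I+\nabla w)\le e^{\operatorname{div}w}.$$
By convexity, $e^{-V(x+w)}\le e^{-V(x)-\nabla V(x)\cdot w}$ whenever $x+w\in\Omega$. The area formula, valid for $W^{1,r}$ maps with $r>d$, now gives $1\le\int_\Gamma e^Fd\mu$. Since $F$ has mean zero and $e^t-1-t\le\psi(t)$ for $t\le1$,
$$\int_{\Gamma^c}e^Fd\mu\le\int(e^F-1-F)\,d\mu\le\int\psi(F)\,d\mu .$$
Hence $\mu(\Gamma^c)\le\mu(F<-1)+e\int_{\Gamma^c}e^Fd\mu\le4\int\psi(F)\,d\mu$.

**Step 2.** Let $F$ be as in the lemma. The set
$$\mathcal C=\Big\{\tilde F:\ \min(F,1)\le\tilde F\le1,\ \int\tilde F\,d\mu=0\Big\}$$
is nonempty, convex and weakly compact in $L^2(\mu)$. Choose $\tilde F\in\mathcal C$ minimizing the continuous convex functional $\mathcal E(v)$, where $Lv=\tilde F-F$.

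By (3) and first-order optimality, $\tilde F$ maximizes $F'\mapsto\int vF'd\mu$ over $\mathcal C$. Normalize $v$ so that its essential supremum on $\{\tilde F<1\}$ is $0$; this set has positive measure. Then $\tilde F=1$ a.e. on $\{v>0\}$. Also $\tilde F=\min(F,1)$ a.e. on $\{v<0\}$, since otherwise some mass could be moved to larger values of $v$. With $v_-=\max(-v,0)$, equation (3) gives
$$\mathcal E(v_-)=\int v_-(\tilde F-F)\,d\mu\le0 .$$
So $v_-$ is constant, and it is zero by the normalization. Thus $v\ge0$.

Let $O=\{v>0\}$. The first and second derivatives of $v$ vanish a.e. outside $O$, so $\tilde F=F$ there. Both functions have mean zero, and $(t-\frac12)_+\le\psi(t)$. Therefore
$$\mu(O)=\int_OF\,d\mu\le\tfrac12\mu(O)+\int\psi(F)\,d\mu .$$
It follows that $\mu(O)\le2\int\psi(F)\,d\mu$ and $\int\psi(\tilde F)\,d\mu\le3\int\psi(F)\,d\mu$.

Apply Step 1 to $U+v$ and put $G=\Gamma\setminus O$. Then $\mu(G^c)\le14\int\psi(F)\,d\mu$. Points of $G$ are interior minima of $v$, where $v$ and $\nabla v$ vanish. Hence $\operatorname{Rem}_U=\operatorname{Rem}_{U+v}\ge-D$ on $G\times G$. ∎

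### Proof of Theorem 2

Put
$$m=\sum_j\lambda_jf_{\nu_j},\qquad \sigma^q=\sum_j\lambda_j[f_{\nu_j}-m]_q^q,\qquad \kappa=\frac{28q(q-1)}{q-2}.$$
We prove that
$$[f_{\bar\nu}-m]_q\le3\cdot4^q\kappa^{q-1}N\sigma.\tag{4}$$
If $S^q=\sum_j\lambda_j[f_{\nu_j}-\phi]_q^q$, then $[m-\phi]_q\le S$ and $\sigma\le2S$. The theorem follows with $C_q=7\cdot4^q\kappa^{q-1}$. The claim about $q\in(2,3]$ holds because $(q-2)^{-(q-2)}\le e^{1/e}$.

Assume smooth data, and use the notation above for the target $\bar\nu$. Let $g=m-f$, normalized so that $A:=[g]_q=\|g\|_q$. Draw $X\sim\mu$ and, independently, an index $j$ with law $(\lambda_j)$. Set
$$X'=T^{-1}(T_{\nu_j}(X)).$$
Since $T_{\nu_j}(X)\sim\bar\nu$, we have $X'\sim\mu$. From now on $D$ and $\operatorname{Rem}_U$ are evaluated at $(X,X')$, and norms of random variables are taken over $(X,j)$.

**Step 1: $A\le\kappa^{1/q'}\|D\|_q$.** Let $F$ be smooth with mean zero and let $LU=F$. Define $a=(\operatorname{Rem}_U)_-/D$, with $a=0$ if $X=X'$. Lemma 2 applied to $U/K$ gives
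$$\mathbb P(a>K)\le28\int\psi(F/K)\,d\mu\qquad(K>0).$$
Integrate against $q'K^{q'-1}dK$. As $1<q'<2$,
$$\mathbb E\,a^{q'}\le28q'\Big(\frac1{q'-1}+\frac1{2-q'}\Big)\|F\|_{q'}^{q'}=\kappa\|F\|_{q'}^{q'}.$$
We have $\mathbb E\,U(X')=\mathbb E\,U(X)$ and $\mathbb E[T(X')-T(X)\mid X]=\nabla g(X)$. By (3),
$$\int gF\,d\mu=\mathbb E\operatorname{Rem}_U\ge-\mathbb E[aD]\ge-\kappa^{1/q'}\|F\|_{q'}\|D\|_q .$$
This holds for $F$ and $-F$, and the claim follows by duality.

**Step 2: a pointwise bound on $D$.** Let $s=1/N$ and $X_s=(1-s)X+sX'$. Write $\eta_j=f_{\nu_j}-m$ and
$$Z=N\big(\eta_j(X_s)-\eta_j(X)\big).$$
The functions $m$ and $f_{\nu_j}$ are convex, and $\nabla f_{\nu_j}(X)=T(X')$. Therefore
$$\begin{aligned}m(X')-m(X)&\ge N\big(m(X_s)-m(X)\big)\\&=N\big(f_{\nu_j}(X_s)-f_{\nu_j}(X)\big)-Z\\&\ge T(X')\cdot(X'-X)-Z .\end{aligned}$$
Subtracting $f(X')-f(X)=T(X')\cdot(X'-X)-D$ gives
$$\Delta:=g(X')-g(X)\ge D-Z.\tag{5}$$

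We bound $Z$ with the Jacobian estimate of McCann (1997). For fixed $j$, the map $X\mapsto X_s$ is $T_{\nu_j}$ followed by the gradient of the strictly convex function $(1-s)f_{\nu_j}^*+s\varphi$. It is thus injective, and its Jacobian is
$$\det\big((1-s)I+s\nabla^2\varphi\,\nabla^2f_{\nu_j}\big)\ge(1-s)^d .$$
Moreover $V(X_s)-V(X)\le sb$ by convexity. Given $j$, the density of $X_s$ with respect to $\mu$ is therefore at most
$$(1-s)^{-d}e^{sb}\le e^{(d+b)/(N-1)}=e.$$
Since $Z$ is unchanged when constants are added to the $\eta_j$,
$$\|Z\|_q\le N(1+e^{1/q})\sigma\le3N\sigma.\tag{6}$$

**Step 3: closing the estimate.** Let $\Theta(t)=|t|^{q-1}t$. For $t<t'$,
$$2^{1-q}(t'-t)^q\le\Theta(t')-\Theta(t)\le\tfrac q2\big(|t|^{q-1}+|t'|^{q-1}\big)(t'-t).$$
The variable $\Theta(g(X'))-\Theta(g(X))$ has mean zero, so its positive and negative parts have the same expectation. By (5), $\Delta_-\le|Z|$. Hölder's inequality gives
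$$2^{1-q}\,\mathbb E\,\Delta_+^q\le qA^{q-1}\|Z\|_q,\qquad\text{so}\qquad\|\Delta_+\|_q\le3A^{1/q'}\|Z\|_q^{1/q}.$$

If $A\le\|Z\|_q$, then (4) follows from (6). Otherwise (5) yields
$$\|D\|_q\le\|\Delta_+\|_q+\|Z\|_q\le4A^{1/q'}\|Z\|_q^{1/q}.$$
Step 1 then gives $A\le4^q\kappa^{q-1}\|Z\|_q$, and (6) proves (4). ∎

### Proof of Lemma 1

Assume smooth data. We differentiate along $\nu_t=(1-t)\nu+t\nu'$, as Caja-Lopez et al. (2026) do for regular measures. A subscript $t$ refers to the target $\nu_t$.

**Differentiation.** Fix a smooth mean-zero $F$. Let $L_tU_t=F$ and $u_t=U_t\circ T_t^{-1}$. For fixed $t$, Taylor's formula and (3) give
$$\int u_t\,d(\nu_{t'}-\nu_t)=-\int F(f_{t'}-f_t)\,d\mu+O\big(\|T_{t'}-T_t\|_2^2\big).$$
The function $\varphi_t$ is strongly convex on $B$ and $\varphi_{t'}$ is convex. Adding their tangent inequalities and integrating, we get for some $c_t>0$
$$c_t\|T_{t'}-T_t\|_2^2\le\int(\varphi_t-\varphi_{t'})\,d(\nu_{t'}-\nu_t)=o(|t'-t|).$$
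The last equality uses the continuity of potentials. Hence $\frac d{dt}\int Ff_t\,d\mu=-\int u_t\,d(\nu'-\nu)$.

Identify measures with their densities. By Cauchy–Schwarz, $(\sqrt\nu+\sqrt{\nu'})^2\le\nu_t/(t(1-t))$, so $\int(\nu'-\nu)^2/\nu_t\le h^2/(t(1-t))$. The derivative is therefore at most $[U_t]_2\,h/\sqrt{t(1-t)}$ in absolute value. Integrating,
$$\Big|\int F(f_{\nu'}-f_\nu)\,d\mu\Big|\le\pi h\sup_t[U_t]_2.\tag{7}$$
We now drop $t$ and bound $[U]_2$ in three ways.

**First inequality.** The Brascamp–Lieb inequality states that $\operatorname{Var}U\le\mathbb E[\nabla U^\top(\nabla^2P)^{-1}\nabla U]$ under a density $e^{-P}$ on a convex set, when $\nabla^2P>0$. Apply it to the probability measure proportional to $e^{-f/\Lambda}\mu$. As $f$ oscillates by at most $\Lambda$ on $\Omega$, we obtain
$$[U]_2^2\le e\Lambda\,\mathcal E(U).\tag{8}$$
By (3), $\mathcal E(U)\le[U]_2\|F\|_2$, so $[U]_2\le e\Lambda\|F\|_2$. Now use (7).

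**Second inequality.** Let $W\ge0$ be Lipschitz and vanish on a set of $\mu$-measure at least $1/2$. Put $I=\int_\Omega|\nabla(W^2)|\,dx$. The Sobolev and trace inequalities in $W^{1,1}$ give
$$\|W^2\|_{d/(d-1)}+\int_{\partial\Omega}W^2\le CI .$$
Integrating by parts and using $|\nabla f|\le R$, we deduce $\int_\Omega W^2\operatorname{tr}H\,dx\le CI$. Since $|\nabla W|^2\le(\operatorname{tr}H)\,\nabla W^\top H^{-1}\nabla W$, Cauchy–Schwarz gives $I^2\le CI\,\mathcal E(W)$. Thus
$$\|W\|_{2d/(d-1)}^2\le C\,\mathcal E(W).\tag{9}$$

Let $q=2d/(d-2)$ and $\alpha=2/q$, and normalize $U$ to have median zero. For $\eta>0$, take $W=(U_++\eta)^{(1+\alpha)/2}-\eta^{(1+\alpha)/2}$. Testing (3) with $(U_++\eta)^\alpha-\eta^\alpha$ gives
$$\mathcal E(W)\le\frac1\alpha\int|F|\,U_+^\alpha\,d\mu\le3\|F\|_{q'}\|U_+\|_2^\alpha .$$
As $\eta\to0$, the left side of (9) tends to $\|U_+\|_2^{1+\alpha}$. The same argument applies to $U_-$, so $[U]_2\le C\|F\|_{q'}$. Use (7) again.

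**Third inequality.** Let $\xi$ be a smooth vector field with $|\xi|\le1$, compactly supported in the interior of $\Omega$. Take $F=\operatorname{div}\xi-\nabla V\cdot\xi$. Then
$$\mathcal E(U)=\int\xi\cdot\nabla U\,d\mu\le\Big(\mathcal E(U)\int\operatorname{tr}H\,d\mu\Big)^{1/2}\le C\,\mathcal E(U)^{1/2}.$$
By (8), $[U]_2\le C$. Taking the supremum over $\xi$ in (7) gives $\|T_\nu-T_{\nu'}\|_1\le Ch$. Since $|T_\nu-T_{\nu'}|\le2R$, the claim follows. ∎

### Proofs of Theorems 3 and 4

The next lemma combines Le Cam's (1986) tests between convex sets, in the form of Goldenshluger et al. (2015), with Birgé's (2006) tournament.

**Lemma 3.** *Let $\nu\mapsto\Phi_\nu$ be continuous from $\mathcal P(B)$, with the weak topology, to a seminormed space containing $\phi_1,\dots,\phi_p$. Let $\rho_i:\mathcal P(B)\to[0,\infty)$, let $\omega\ge0$ be nondecreasing, and let $K>0$ and $0<\alpha\le1$. Assume that:*

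*(a) every finite mixture $\bar\nu$ of targets with $\rho_i\le\rho$ satisfies $\|\Phi_{\bar\nu}-\phi_i\|\le\omega(\rho)$;*

*(b) $\|\Phi_\nu-\Phi_{\nu'}\|\le Kh(\nu,\nu')^\alpha$ for all $\nu,\nu'$.*

*Then some rule satisfies, for every $\nu$, with probability at least $1-\delta$,*
$$\|\phi_{i_0}-\Phi_\nu\|\le5\min_i\big\{\omega(\rho_i(\nu))+K\tau_i^\alpha\big\}.$$

*Proof.* Let $\mathcal N_i(t)$ be the weakly closed convex hull of $\{\nu:\omega(\rho_i(\nu))\le t/4\}$. It is compact and increases with $t$. By (a) and continuity, $\|\Phi_\nu-\phi_i\|\le t/4$ on $\mathcal N_i(t)$.

Fix $i<j$ with $\ell_{ij}:=\|\phi_i-\phi_j\|>0$. By (b), the Hellinger distance between $\mathcal N_i(\ell_{ij})$ and $\mathcal N_j(\ell_{ij})$ is at least $k_{ij}=(\ell_{ij}/2K)^{1/\alpha}$. Recall that
$$\inf_{\theta\in C(B)}\Big(\int e^\theta d\nu+\int e^{-\theta}d\nu'\Big)=2-h^2(\nu,\nu').$$
The expression is convex in $\theta$, and affine and continuous in $(\nu,\nu')$. By the minimax theorem, a single $\theta_{ij}$ makes it at most $2-k_{ij}^2/2$ on the product of the two sets.

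Add a constant to $\theta_{ij}$ so that the suprema of the two integrals are equal; this does not increase their sum. Set $\theta_{ji}=-\theta_{ij}$. For both orders of the indices,
$$\int e^{\theta_{ij}}d\nu\le e^{-k_{ij}^2/4}\quad\text{for all }\nu\in\mathcal N_i(\ell_{ij}).\tag{10}$$
If one of the two sets is empty, a constant $\theta_{ij}$ satisfies (10).

Say that $j$ beats $i$ if $\sum_{l\le n}\theta_{ij}(Y_l)\ge\log(\pi_i/\pi_j)$. In each pair with $\ell_{ij}>0$, at least one index beats the other. Let $i_0$ minimize $c(i)=\max\{\ell_{ij}:j\text{ beats }i\}$, where $\max\emptyset=0$.

Let $i$ attain the minimum in the statement, and put $t=\max\{4\omega(\rho_i(\nu)),\,2K(2\tau_i)^\alpha\}$. If $\ell_{ij}\ge t$, then $\nu\in\mathcal N_i(\ell_{ij})$ and $k_{ij}\ge2\tau_i$. By Markov's inequality and (10),
$$\mathbb P(j\text{ beats }i)\le(\pi_j/\pi_i)\,e^{-n\tau_i^2}=\pi_j\delta .$$
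So $c(i)<t$ with probability at least $1-\delta$. On this event $\ell_{ii_0}\le\max(c(i),c(i_0))<t$, and therefore $\|\phi_{i_0}-\Phi_\nu\|\le5t/4$. ∎

**Proof of (1).** Apply Lemma 3 with $\Phi_\nu=f_\nu$, the seminorm $[\cdot]_q$ and $\rho_i(\nu)=[f_\nu-f_i]_q$. Theorem 2 gives (a) with $\omega(\rho)=C_qN\rho$. Lemma 1 gives (b) with $\alpha=1$. ∎

**Proof of (2).** Make the same choices with $[\cdot]_2$, so that $K=\pi e\Lambda$. To check (a), let $\bar\nu$ be a mixture of targets $\nu_j$ with $\rho_i(\nu_j)\le\rho$. Put
$$q=2+\frac1{\log(nN)},\qquad \rho'=\rho+\frac{\Lambda}{(nN)^2}.$$
After centering, $f_{\nu_j}-f_{\nu_1}$ is bounded by $2\Lambda$ and has $L^2$ norm at most $2\rho'$. Hence
$$[f_{\nu_j}-f_{\nu_1}]_q\le2\rho'(\Lambda/\rho')^{1-2/q}\le2e\rho'.$$
Theorem 2 with $\phi=f_{\nu_1}$ gives (a) with $\omega(\rho)=CN\log(nN)\rho+C\Lambda/n$, where $C$ is absolute. Finally, $1/n\le2\tau_i$. ∎

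**Proof of Theorem 4.** We use an interpolation inequality, due to Delalande and Mérigot (2023) for $q=2$. If $g$ is a difference of two convex $R$-Lipschitz functions, then
$$\|\nabla g\|_2^2\le C\,[g]_q^{q/(q+1)}.\tag{11}$$
To see this, normalize $g$ so that $\|g\|_q=[g]_q$, and let $g_\lambda$ be its truncation at $\pm\lambda$. On each line parallel to an axis, $|g'|\le2R$ and $g'$ has total variation at most $4R$. Integration by parts on the intersection of the line with $\Omega$ gives $\int g_\lambda'g'\le8R\lambda$. Integrating over lines and summing over axes,
$$\int_{|g|<\lambda}|\nabla g|^2d\mu\le C\lambda .$$
The set $\{|g|\ge\lambda\}$ contributes at most $4R^2[g]_q^q/\lambda^q$. Taking $\lambda=[g]_q^{q/(q+1)}$ proves (11).

Apply Lemma 3 with $\Phi_\nu=T_\nu$ in $L^2(\mu)$ and $\rho_i(\nu)=\|T_\nu-T_i\|_r$. Lemma 1 gives (b) with $\alpha=1/2$.

For (a), let $q=rd/(d-r)>2$, so that $q/(q+1)=\beta$. If $\rho_i(\nu_j)\le\rho$ for all $j$, the Sobolev–Poincaré inequality gives $[f_{\nu_j}-f_{\nu_1}]_q\le C\rho$. By Theorem 2, $[f_{\bar\nu}-f_{\nu_1}]_q\le C\rho$. By (11), condition (a) holds with $\omega(\rho)=\rho+C\rho^{\beta/2}$. Square the conclusion of Lemma 3 and use $\rho_i\le2R$. ∎

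### Proof of Proposition 1

In the first example $f_1$ is convex and $3/2$-smooth, with $e_\mu(\nabla f_1)=t^2/8$. For an $M$-smooth convex $f$, one has $J(f)-J(f_0)\ge e_\mu(\nabla f)/(2M)$ (Vacher and Vialard, 2022, Lemma 1). So $J(f_1)-J(f_0)\ge t^2/24$, while $J(f_2)-J(f_0)=t^2/32$. Also $[f_2-f_0]_2=t/(4\sqrt{12})\ge t/14$.

In the second example $\nu=\frac12(\delta_0+\delta_{e_1})$. For $0\le a\le1$, $J((x_1-a)_+)=(1-a)^2/2+a/2$, so $J(f_2)-J(f_0)=t^2/8$. The difference $J(f_1)-J(f_0)$ is infinite if the conjugate is taken over $\mathbb R^d$, and equals $t^2/2$ if it is taken over the cube. The values of $e_\mu$ are immediate. ∎

### Proof of Proposition 2

Write points as $(x_1,x_2,z)$ with $z\in[0,1]^{d-2}$. Partition $[0,1]^{d-2}$ into cubes of side $\ell=1/\lceil(2n^2)^{1/(d-2)}\rceil$. Let $\epsilon=n^{-1/2}\log n$. Since $d\ge11$, we have $\epsilon/\ell^2\to0$. Take $n$ large.

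**Construction.** Fix a nonzero smooth function $\chi$ with $0\le\chi\le1$, compactly supported in $(0,1)^{d-2}$. Let $\chi_j$ be its rescaling to the $j$-th cube. For signs $\omega=(\omega_j)$, put $\xi_\omega=\sum_j\omega_j\chi_j$ and
$$\phi_\omega=(x_1-x_2)_++\tfrac12|z|^2+\epsilon x_2\xi_\omega(z)+\tfrac\gamma2x_2^2,\qquad\gamma=2\|\nabla\chi\|_\infty^2\frac{\epsilon^2}{\ell^2}=o(\epsilon).$$
The Hessian in $z$ is at least $I/2$, so a Schur complement shows that $\phi_\omega$ is convex. Its gradient takes values in $B$.

Let $\nu_\omega=(\nabla\phi_\omega)_\#\mu$, and let $\bar\nu$ be the uniform mixture of these targets. With $\sigma_0=1_{x_1>x_2}$, the candidates are
$$T_1=(\sigma_0,-\sigma_0,z),\qquad T_2=T_{\bar\nu}.$$
For every $\omega$, $\|T_1-\nabla\phi_\omega\|_\infty\le C\epsilon/\ell$.

**The candidates are far apart.** Write target points as $(\sigma,s-\sigma,\zeta)$. Under $\bar\nu$ we have $\sigma\in\{0,1\}$, $|s|\le1$ and $\mathbb E[s(1-\sigma)]\le\gamma$. The scalar product of a source point and a target point is $\sigma(x_1-x_2)+sx_2+z\cdot\zeta$. Under any coupling of $\mu$ and $\bar\nu$, the expectations of the first and last terms sum to at most
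$$A=\int(x_1-x_2)_+\,d\mu+\tfrac12\int|z|^2d\mu+\tfrac12\int|\zeta|^2d\bar\nu .$$

We build a competitor to the optimal coupling. Draw $(x,z)\sim\mu$ and uniform signs $\omega$, and let $Y=\nabla\phi_\omega(x,z)$. Cut each of the triangles $\{\sigma_0=0\}$ and $\{\sigma_0=1\}$ into two parts of equal area by a line on which $x_2$ is constant. Draw $x'$ uniformly in the upper or lower part of the triangle containing $x$, according as the sign of the cube containing $z$ is $+$ or $-$.

Then $(x',z)\sim\mu$, $Y\sim\bar\nu$ and $\mathbb E[sx_2']\ge c\epsilon$. Since $|\zeta-z|\le C\epsilon/\ell$,
$$\mathbb E[(x',z)\cdot Y]\ge A+c\epsilon-C\epsilon^2/\ell^2 .$$
From now on, let $\sigma,s,\zeta$ denote the coordinates of $T_2$. Its optimality gives
$$\int sx_2\,d\mu\ge c\epsilon-o(\epsilon).\tag{12}$$

Let $g=f_{\bar\nu}-(x_1-x_2)_+$ and $v=\sigma-\sigma_0$, so that $\partial_1g=v$ and $\partial_2g=s-v$. The Lipschitz function $\Psi=x_1x_2-\min(x_1,x_2)$ vanishes on the boundary of the square. Hence $\int\partial_2g\,\partial_1\Psi\,d\mu=\int\partial_1g\,\partial_2\Psi\,d\mu$. As $\partial_1\Psi=x_2-1+\sigma_0$ and $\partial_2\Psi=x_1-\sigma_0$, this identity reads
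$$\int sx_2\,d\mu=\int s(1-\sigma)\,d\mu+\int v\,(s+x_1+x_2-1)\,d\mu\le\gamma+2\int|v|\,d\mu .$$
Since $v\in\{0,\pm1\}$, inequality (12) implies $\|T_1-T_2\|_2^2\ge\int|v|\,d\mu\ge c\epsilon$. Because $\epsilon^2/\ell^2=o(\epsilon)$, also $\|T_2-\nabla\phi_\omega\|_2^2\ge c\epsilon$ for every $\omega$, with a smaller $c$.

**The targets are indistinguishable.** We use the standard collision argument. Draw $n$ independent source points. Applying $\nabla\phi_\omega$ with one common random $\omega$ gives the law $\mathbb E_\omega\nu_\omega^{\otimes n}$. Using a fresh $\omega$ for each point gives $\bar\nu^{\otimes n}$. The two conditional laws agree when the points fall in distinct cubes, so the total variation distance is at most $n^2\ell^{d-2}/2\le1/4$.

Consequently, with probability at least $3/8$, any rule selects $T_1$ under $\bar\nu$, or selects $T_2$ under some $\nu_\omega$. The assumed guarantee then forces
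$$c\epsilon\le C\big((\epsilon/\ell)^\beta+n^{-1/2}\big).$$
Letting $n\to\infty$ gives $\beta\big(\frac12-\frac2{d-2}\big)\le\frac12$, which is the claim. ∎

### Proof of Proposition 3

All constants here are absolute. Let $\Omega$ be a centered ball of radius $C\sqrt N$ with $\mu(\Omega^c)\le(\delta/n)^2$, and let $\mu'$ be $\mu$ conditioned on $\Omega$. Its parameter $b$ is at most $CN$.

The function $f_0$ is also the Brenier potential from $\mu'$ to $\nu'=(\nabla f_0)_\#\mu'$. Samples of size $n$ from $\nu$ and $\nu'$ can be coupled to agree with probability at least $1-\delta$. So the rule of (2) for the source $\mu'$ satisfies its bound with probability at least $1-2\delta$.

It remains to compare the norms. Let $g$ be $2R$-Lipschitz and centered under $\mu$. Gaussian concentration gives $\|g\|_4\le CR$, so $\int_{\Omega^c}g^2d\mu\le CR^2/n$ and $|\int g\,d\mu'|\le CR/\sqrt n$. Therefore
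$$[g]_{2,\mu}\le[g]_{2,\mu'}+CR/\sqrt n,\qquad[g]_{2,\mu'}\le2[g]_{2,\mu}.$$
Applying these inequalities to the differences $f_i-f_0$ completes the proof. ∎
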